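\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random polynomials and power sums]{High derivatives of random polynomials and power sums}
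\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arizmendi, Campbell and Fujie [arXiv:2506.08910] showed that if a polynomial has iid real roots whose sum converges to an infinitely divisible law, then its rescaled derivatives of fixed degree converge in distribution to a random Appell sequence. We give a short proof of this theorem, under the same hypotheses, by computing one characteristic function. It uses no finite free cumulants, no convergence of point processes, and no convergence criteria for triangular arrays. The same elementary reduction gives their two central limit theorems around the Hermite polynomials, for roots of mean zero and variance one, assuming four moments instead of all. Those two statements need a correction when the third moment is nonzero and the degree is at least three, and we supply the missing deterministic term.
\end{abstract}

\maketitle

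\section{Introduction}\label{sec:intro}

The purpose of this note is to give elementary proofs of the limit theorems of Arizmendi, Campbell and Fujie \cite{ACF} on repeated differentiation. The basic model is
\begin{equation}\label{eq:pN}
p_N(x)=\prod_{j=1}^N(x-X_j),
\end{equation}
with $X_1,X_2,\dots$ iid of law $\mu$. For a monic polynomial $p$ of degree $N$, an integer $1\le\ell\le N$ and $a>0$, put
\[
\partial_{\ell|N}p=\frac{\ell!}{N!}\,p^{(N-\ell)},\qquad [\mathcal D_ap](x)=a^{\deg p}\,p(x/a).
\]
The first operator differentiates $p$ down to a monic polynomial of degree $\ell$,\footnote{The constant is misprinted as $(N-\ell)!/N!$ in \cite[(1.2)]{ACF}. We use the intended monic normalization, as in \cite{HS}. All references to \cite{ACF} are to the arXiv version of June 2025.} and the second multiplies the roots by $a$.

For complex roots and large $\ell$, the zeros of $\partial_{\ell|N}p_N$ are studied in \cite{PR,MV,ANP}, among many other papers. For real roots and $\ell$ proportional to $N$, see \cite{HK,AGP}. Here the roots are real and $\ell$ is fixed. The starting point in this regime is the following result, which we quote in the form given in \cite{ACF} and will not use.

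\begin{proposition}[Hoskins and Steinerberger \cite{HS}]\label{prop:HS}
Suppose that $\mu$ is a law on $\R$ with mean $0$, variance $1$ and all moments finite. Put $\bar X_N=\frac1N\sum_{j\le N}X_j$ and
\begin{equation}\label{eq:ptilde}
\tilde p_{\ell,N}=\mathcal D_{\sqrt N}\,\partial_{\ell|N}\bigl[p_N(\,\cdot+\bar X_N)\bigr].
\end{equation}
For fixed $\ell$, the polynomial $\tilde p_{\ell,N}$ converges almost surely to the Hermite polynomial $\He_\ell$ as $N\to\infty$.
\end{proposition}

Two moments suffice, by \cite{COR}. The paper \cite{ACF} treats the fluctuations in Proposition~\ref{prop:HS} and finds the limit for roots attracted to an arbitrary infinitely divisible law. We prove both results directly from the power sums of the roots.

\begin{enumerate}
\item Theorems~\ref{thm:roots} and~\ref{thm:poly} are the central limit theorems (CLTs), under a fourth moment assumption. They follow from the scalar CLT for $\sum_jX_j^2$ and a first order Taylor expansion. The limits contain a deterministic term, proportional to the third moment of $\mu$, which is missing in \cite{ACF}; see Remark~\ref{rem:correction}.

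\item Theorem~\ref{thm:ID} is the infinitely divisible limit theorem \cite[Theorem 2.6]{ACF}, in full generality. Its hypothesis amounts to the convergence of $N\E[u(X_{1,N})-u(0)]$ for $u(x)=e^{itx}$, where $X_{1,N}$ is one root. Fourier inversion and a cutoff extend this to every bounded smooth $u$. The choice $u=e^{iP}$, with $P$ a real polynomial, then gives the joint limit law of all the power sums at once.
\end{enumerate}

The proof of Theorem~\ref{thm:ID} in \cite{ACF} reaches the power sums in several stages. It uses a limit theorem for sums of squares and the multivariate convergence criterion for triangular arrays \cite{Kal}, convergence of point processes \cite{Res}, Skorokhod's representation theorem, and the Olshanski--Vershik conditions \cite{AN}. It then passes to derivatives through the theory of finite free cumulants \cite{AP,AFPU}. We need none of these. Our proof rests on L\'evy's continuity theorem, Fourier inversion for test functions, and the characteristic function of a compound Poisson sum.

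The individual ingredients have precedents. Lemma~\ref{lem:algebra} repackages Vieta's and Newton's formulas, which were applied to this problem in \cite{HS}. The expansion of the limiting entire function in power sums appears in \cite{Ass}. The use of the Delta method and the reduction of Theorem~\ref{thm:ID} to power sums are shared with \cite{ACF}. Limit laws for symmetric polynomials of such arrays go back to Avram and Taqqu \cite{AT}, and Avram \cite{Avr} proved that when semimartingales converge together with their quadratic variations, so do their higher variations and iterated integrals. Lemma~\ref{lem:powersums}, which is part of \cite[Lemma 4.1]{ACF}, is a fixed-time result of that kind. Lemma~\ref{lem:generator} is a form of the classical convergence of generators \cite[Chapters IX and XVII]{Fel}, and treating generators by Fourier inversion is standard \cite[Chapter 6]{Sch}. The simplification lies in applying that lemma to $e^{iP}$. This avoids both path spaces and any separate treatment of the sum of squares or of the large roots.

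\subsection{Notation and a formula for high derivatives}

Convergence in distribution is written $\Rightarrow$. For polynomials it refers to the finite dimensional space $\mathrm P_\ell(\R)$ of real polynomials of degree at most $\ell$. For random sequences it means joint convergence of any finitely many coordinates. We write $Z$ for a standard Gaussian variable, $m_k$ for the $k$-th moment of $\mu$, $(N)_k=N!/(N-k)!$, and $D=\dd/\dd x$. The Hermite polynomial $\He_\ell=e^{-D^2/2}x^\ell$ has simple real roots and satisfies
\begin{equation}\label{eq:hermite}
\He_\ell'=\ell\He_{\ell-1},\qquad \He_\ell''=x\He_\ell'-\ell\He_\ell .
\end{equation}
We set $\He_k=0$ for $k<0$.

The finite free convolution \cite{MSS} appears only in the statement of Theorem~\ref{thm:ID}. It is the bilinear operation on $\mathrm P_\ell(\R)$ with $D^ix^\ell\boxplus_\ell D^jx^\ell=D^{i+j}x^\ell$. Since $D^kx^\ell=(\ell)_kx^{\ell-k}$, this is the usual definition by coefficients. For power series $F$ and $G$ it gives
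\begin{equation}\label{eq:boxplus}
F(D)x^\ell\boxplus_\ell G(D)x^\ell=(FG)(D)x^\ell .
\end{equation}

If $q(x)=\prod_{j=1}^N(x-y_j)$, let $s_k(q)=\sum_jy_j^k$ and $\bs(q)=(s_1(q),s_2(q),\dots)$. For any real sequence $\bs=(s_1,s_2,\dots)$ define
\begin{equation}\label{eq:Phi}
\Phi(\bs)=\exp\Bigl(-\sum_{k\ge1}\frac{s_k}{k}D^k\Bigr)x^\ell\in \mathrm P_\ell(\R).
\end{equation}
As $D^{\ell+1}x^\ell=0$, the map $\Phi$ is a polynomial in $s_1,\dots,s_\ell$.

\begin{lemma}\label{lem:algebra}
Fix $\ell$. Let $T_N$ be the linear map of $\mathrm P_\ell(\R)$ that multiplies $x^{\ell-k}$ by $N^k/(N)_k$, so that $T_N=I+O(1/N)$. Every monic real-rooted $q$ of degree $N\ge \ell$ satisfies
\[
\mathcal D_N\partial_{\ell|N}q=T_N\Phi(\bs(q)).
\]
\end{lemma}

\begin{proof}
Write $q(x)=\sum_kb_kx^{N-k}$. Then, for small $z$,
\[
\sum_kb_kz^k=\prod_j(1-y_jz)=\exp\Bigl(-\sum_{k\ge1}\frac{s_k(q)}kz^k\Bigr),
\]
so $\Phi(\bs(q))=\sum_{k\le\ell}b_k(\ell)_kx^{\ell-k}$. On the other hand, differentiating term by term gives $\partial_{\ell|N}q=\sum_{k\le\ell}b_k\frac{(\ell)_k}{(N)_k}x^{\ell-k}$, and $\mathcal D_N$ multiplies the $k$-th term by $N^k$.
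\end{proof}

\section{Main results}\label{sec:results}

\subsection{Fluctuations around the Hermite polynomials}

Let $\bz(p)$ be the column vector of the roots of a real-rooted polynomial $p$, in decreasing order. By Rolle's theorem this applies to $\tilde p_{\ell,N}$. Abbreviate $\bz=\bz(\He_\ell)=(z_1,\dots,z_\ell)^{\mathrm T}$.

\begin{theorem}\label{thm:roots}
Suppose that $\mu$ is a law on $\R$ with mean $0$, variance $1$ and $m_4<\infty$. For fixed $\ell\in\N$,
\[
\sqrt N\,\bigl[\bz(\tilde p_{\ell,N})-\bz\bigr]\Rightarrow
\Bigl(\frac{\sqrt{m_4-1}}2\,Z\,z_i+\frac{m_3}3\,(z_i^2-\ell+1)\Bigr)_{i=1}^{\ell}.
\]
\end{theorem}

\begin{theorem}\label{thm:poly}
Under the same assumptions, in $\mathrm P_\ell(\R)$,
\[
\sqrt N\,\bigl[\tilde p_{\ell,N}-\He_\ell\bigr]\Rightarrow
\sqrt{m_4-1}\,Z\binom\ell2\He_{\ell-2}-2m_3\binom\ell3\He_{\ell-3}.
\]
\end{theorem}

\begin{remark}\label{rem:correction}
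The covariance in \cite[Theorem 2.1]{ACF} is $\frac{m_4-1}4L^{\mathrm T}\mathbf v\mathbf v^{\mathrm T}L$, where $v_j=\frac j\ell\sum_iz_i^j$, $V_{ij}=\frac j\ell z_i^{j-1}$ and $L=V^{-1}$. Since $\mathbf v=V^{\mathrm T}\bz$, it equals our covariance $\frac{m_4-1}4\bz\bz^{\mathrm T}$. Thus, if $m_3=0$ or $\ell\le2$, our limits are exactly those of \cite[Theorems 2.1 and 2.3]{ACF}.

In the remaining cases the centered limits stated there do not hold. For instance, Lemma~\ref{lem:algebra} gives
\[
\sqrt N\,\tilde p_{3,N}(0)=-\frac{2N^3}{(N)_3}\cdot\frac1N\sum_{j=1}^N(X_j-\bar X_N)^3\longrightarrow-2m_3
\]
almost surely, whereas \cite[Theorem 2.3]{ACF} would give the limit $0$. The term is lost between (3.12) and (3.13) of \cite{ACF}: the third cumulant has order $N^{-1/2}$ and survives multiplication by $\sqrt N$.
\end{remark}

\subsection{Roots attracted to an infinitely divisible law}

We keep the hypotheses and the limit object of \cite{ACF}. Put $\tau(x)=x/(1+x^2)$.

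\begin{definition}\label{def:triple}
Let $c\in\R$ and $\sigma\ge0$, and let $\nu$ be a measure on $\R$ with $\nu(\{0\})=0$ and $\int\min(x^2,1)\,\dd\nu<\infty$. The polynomials $q_N(x)=\prod_{j=1}^N(x-X_{j,N})$ are \emph{generated by the L\'evy triple} $(c,\sigma^2,\nu)$ if the roots of each $q_N$ are real and iid, and $\sum_jX_{j,N}$ converges in distribution to the law with characteristic function $e^{\psi}$, where
\begin{equation}\label{eq:psi}
\psi(t)=ict-\frac{\sigma^2t^2}2+\int_\R\bigl(e^{itx}-1-it\tau(x)\bigr)\,\dd\nu(x).
\end{equation}
\end{definition}

To describe the limit, invert the two tails of $\nu$:
\[
Q(\pm r)=\pm\inf\bigl\{y>0:\ \nu(\{x:\pm x\ge y\})\le r\bigr\},\qquad r>0.
\]
The map $Q$ carries Lebesgue measure on $\{Q\ne0\}$ to $\nu$. Let $\dots<\Gamma_{-1}<0<\Gamma_1<\cdots$ be a Poisson process of rate one on $\R$, independent of $Z$. For $j\in\Z\setminus\{0\}$ set
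\[
\alpha_j=Q(\Gamma_j),\qquad c_j=\int_{|j|-1}^{|j|}\tau\bigl(Q(r\sign j)\bigr)\,\dd r .
\]
The $\alpha_j$ are the ordered points of a Poisson process of intensity $\nu$, padded with zeros on any half-line that has finitely many points. They are almost surely square summable, because $\E\sum_j\min(\alpha_j^2,1)<\infty$. Let
\begin{equation}\label{eq:Y}
Y=c+\sigma Z+\lim_{n\to\infty}\sum_{0<|j|\le n}(\alpha_j-c_j).
\end{equation}
This is the series of Ferguson and Klass \cite{FK}, who showed that it converges almost surely. Finally, let
\begin{equation}\label{eq:f}
g(z)=\prod_{j\ne0}(1-\alpha_jz)e^{\alpha_jz},\qquad f(z)=e^{-Yz-\sigma^2z^2/2}\,g(z).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.6]{ACF}}]\label{thm:ID}
If $\{q_N\}$ is generated by the L\'evy triple $(c,\sigma^2,\nu)$, then for each fixed $\ell\in\N$, in $\mathrm P_\ell(\R)$,
\[
\mathcal D_N\partial_{\ell|N}q_N\Rightarrow f(D)x^\ell
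=(x-Y)^\ell\boxplus_\ell\sigma^\ell\He_\ell(x/\sigma)\boxplus_\ell g(D)x^\ell .
\]
When $\sigma=0$, the middle factor is read as $x^\ell$.
\end{theorem}

\section{Proofs of the CLTs}

We use the Delta method in the following form. If $\sqrt N(\xi_N-\theta)\Rightarrow\xi$ in a finite dimensional space and $G$ is differentiable at $\theta$, then $\sqrt N(G(\xi_N)-G(\theta))\Rightarrow \dd G_\theta(\xi)$.

Let $\hat p_N$ be the monic polynomial with roots $(X_j-\bar X_N)/\sqrt N$, $1\le j\le N$. Since $\partial_{\ell|N}$ commutes with dilations, Lemma~\ref{lem:algebra} gives
\begin{equation}\label{eq:pPhi}
\tilde p_{\ell,N}=\mathcal D_N\partial_{\ell|N}\hat p_N=T_N\Phi(\bs(\hat p_N)).
\end{equation}

\begin{lemma}\label{lem:clt}
Let $\theta=(0,1,0,0,\dots)$ and $W=\sqrt{m_4-1}\,Z$. Under the assumptions of Theorem~\ref{thm:roots},
\[
\sqrt N\,[\bs(\hat p_N)-\theta]\Rightarrow(0,W,m_3,0,0,\dots).
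\]
\end{lemma}

\begin{proof}
Write $s_k=s_k(\hat p_N)$. Then $s_1=0$. Since $\E[\sqrt N\bar X_N^2]=N^{-1/2}$, the classical CLT gives
\[
\sqrt N(s_2-1)=\frac1{\sqrt N}\sum_{j=1}^N(X_j^2-1)-\sqrt N\bar X_N^2\Rightarrow W.
\]
The quantities $\sqrt Ns_3$ and $Ns_4$ are the third and fourth centered sample moments, so they tend almost surely to $m_3$ and $m_4$. For $k\ge4$ it follows that $|s_k|\le s_4^{k/4}=O(1/N)$ almost surely. The convergence is joint because only one of the limits is random.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By \eqref{eq:Phi}, $\Phi(\theta)=\He_\ell$ and $\partial\Phi/\partial s_k=-\frac1kD^k\Phi$. Apply the Delta method to $\Phi$ and Lemma~\ref{lem:clt}. The factor $T_N$ in \eqref{eq:pPhi} does not affect the limit, as $\sqrt N(T_N-I)\to0$. Hence
\begin{equation}\label{eq:linear}
\sqrt N\,[\tilde p_{\ell,N}-\He_\ell]\Rightarrow-\frac W2\He_\ell''-\frac{m_3}3\He_\ell''' .
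\end{equation}
This is the claim, by the first identity in \eqref{eq:hermite} and the symmetry of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
The roots of $\He_\ell$ are simple. By the implicit function theorem, the $i$-th root of a nearby monic real polynomial is a smooth function of its coefficients, with differential $h\mapsto-h(z_i)/\He_\ell'(z_i)$ at $\He_\ell$. The second identity in \eqref{eq:hermite} and its derivative give
\[
\He_\ell''(z_i)=z_i\He_\ell'(z_i),\qquad \He_\ell'''(z_i)=(z_i^2-\ell+1)\He_\ell'(z_i).
\]
Now apply the Delta method to \eqref{eq:linear}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ID}}

Throughout this section $\{q_N\}$ is as in Definition~\ref{def:triple}. For a bounded $C^\infty$ function $u:\R\to\C$, whose derivatives may be unbounded, define
\begin{align*}
\A_Nu&=N\,\E\bigl[u(X_{1,N})-u(0)\bigr],\\
\A u&=cu'(0)+\frac{\sigma^2}2u''(0)+\int_\R\bigl(u(x)-u(0)-u'(0)\tau(x)\bigr)\,\dd\nu(x).
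\end{align*}
The integral converges, since the integrand is $O(\min(x^2,1))$.

\begin{lemma}\label{lem:generator}
For every such $u$, we have $\A_Nu\to\A u$.
\end{lemma}

\begin{proof}
\emph{Exponentials.} For $u(x)=e^{itx}$ we have $\A u=\psi(t)$; write $\psi_N(t)$ for $\A_Nu$. The characteristic function of $\sum_jX_{j,N}$ is $\varphi_N=(1+\psi_N/N)^N$, and by hypothesis it tends to $e^\psi$ uniformly on each interval $[-M,M]$. For large $N$, the function $\lambda_N=\psi+\Log(e^{-\psi}\varphi_N)$, with the principal logarithm, is therefore continuous on $[-M,M]$, and $\lambda_N\to\psi$ uniformly there. Both $1+\psi_N/N$ and $e^{\lambda_N/N}$ are continuous $N$-th roots of the nonvanishing function $\varphi_N$, and both equal $1$ at $0$, so they coincide. Thus
\[
\psi_N=N(e^{\lambda_N/N}-1)\to\psi\quad\text{uniformly on }[-M,M].
\]

\emph{Compact support.} If $|w|=1$, then $w^2-1=2(w-1)+(w-1)^2$ and $|w-1|^2=2\operatorname{Re}(1-w)$. Putting $w=e^{itX_{1,N}}$ and taking expectations gives $|\psi_N(2t)|\le4|\psi_N(t)|$. The $\psi_N$ are uniformly bounded on $[-1,1]$, so iterating yields
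\[
|\psi_N(t)|\le C(1+t^2)\quad\text{for all }N\text{ and }t.
\]
Any $u\in C_c^\infty$ can be written as $u(x)=\int e^{itx}\hat u(t)\,\dd t$ with $\hat u$ rapidly decreasing. By Fubini's theorem and dominated convergence,
\[
\A_Nu=\int\psi_N(t)\hat u(t)\,\dd t\longrightarrow\int\psi(t)\hat u(t)\,\dd t=\A u .
\]
In the last equality, Fubini's theorem is justified by the bound $|e^{itx}-1-it\tau(x)|\le3(1+t^2)\min(x^2,1)$.

\emph{The general case.} We may assume $|u|\le1$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Since $1-\chi$ vanishes near $0$,
\[
|\A_N((1-\chi)u)|\le-\A_N\chi,\qquad |\A((1-\chi)u)|\le-\A\chi\le\nu(\{|x|>R\}).
\]
The previous case applies to $\chi u$ and to $\chi$. Hence
\[
\limsup_{N\to\infty}|\A_Nu-\A u|\le2\nu(\{|x|>R\}),
\]
and we let $R\to\infty$.
\end{proof}

\begin{lemma}\label{lem:powersums}
We have $\bs(q_N)\Rightarrow\bs^*$, where
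\[
s_1^*=Y,\qquad s_2^*=\sigma^2+\sum_j\alpha_j^2,\qquad s_k^*=\sum_j\alpha_j^k\quad(k\ge3).
\]
\end{lemma}

\begin{proof}
Fix $d\ge2$ and $t_1,\dots,t_d\in\R$, and let $P(x)=\sum_{k=1}^dt_kx^k$. Then $\sum_kt_ks_k(q_N)=\sum_jP(X_{j,N})$ is a sum of iid terms, and $e^{iP}$ is bounded and smooth. By Lemma~\ref{lem:generator},
\begin{equation}\label{eq:key}
\E\exp\Bigl(i\sum_kt_ks_k(q_N)\Bigr)=\Bigl(1+\frac{\A_Ne^{iP}}N\Bigr)^N\longrightarrow\exp\bigl(\A e^{iP}\bigr),
\end{equation}
where
\begin{equation}\label{eq:AeiP}
\A e^{iP}=ict_1-\frac{\sigma^2t_1^2}2+i\sigma^2t_2+\int_\R\bigl(e^{iP}-1-it_1\tau\bigr)\,\dd\nu .
\end{equation}
By L\'evy's continuity theorem, it remains to check that the limit in \eqref{eq:key} is $\E\exp(i\sum_kt_ks_k^*)$.

First, in \eqref{eq:Y} we may replace $\sum_{0<|j|\le n}\alpha_j$ by $\sum_{|\Gamma_j|\le n}\alpha_j$ if the limit is taken in probability. Indeed, let $K_n$ be the number of $\Gamma_j$ in $(0,n]$. On the event $\{\Gamma_n\ge n/2\}$, whose probability tends to $1$, the contributions of $j>0$ to the two sums differ by at most $|K_n-n|\,Q(n/2)$. This bound has second moment
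\[
nQ(n/2)^2\le4\int_{n/4}^{n/2}Q(r)^2\,\dd r\longrightarrow0,
\]
because $Q$ is nonincreasing on $(0,\infty)$ and $\int_1^\infty Q^2\le\int_{(0,Q(1)]}x^2\,\dd\nu<\infty$. The same argument applies to $j<0$.

Consequently $\sum_kt_ks_k^*$ is the limit in probability of
\[
\xi_n=t_1(c+\sigma Z)+t_2\sigma^2+\sum_{|\Gamma_j|\le n}P(Q(\Gamma_j))-t_1\int_{-n}^n\tau(Q(r))\,\dd r .
\]
The sum here is compound Poisson and independent of $Z$, so
\[
\E e^{i\xi_n}=\exp\Bigl(ict_1-\frac{\sigma^2t_1^2}2+i\sigma^2t_2+\int_{-n}^n\bigl(e^{iP}-1-it_1\tau\bigr)(Q(r))\,\dd r\Bigr).
\]
The integrand vanishes where $Q=0$, and elsewhere $Q$ carries Lebesgue measure to $\nu$. The exponent therefore tends to \eqref{eq:AeiP}, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ID}]
Since $\Phi$ is continuous and $T_N\to I$, Lemmas~\ref{lem:algebra} and~\ref{lem:powersums} give
\[
\mathcal D_N\partial_{\ell|N}q_N=T_N\Phi(\bs(q_N))\Rightarrow\Phi(\bs^*).
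\]
Taking logarithms in \eqref{eq:f} shows that $f(z)=\exp(-\sum_ks_k^*z^k/k)$ near $0$, so $\Phi(\bs^*)=f(D)x^\ell$. The factorization follows from \eqref{eq:boxplus}, because $e^{-YD}x^\ell=(x-Y)^\ell$ and $e^{-\sigma^2D^2/2}x^\ell=\sigma^\ell\He_\ell(x/\sigma)$.
\end{proof}

\end{document}
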